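\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{question}{Question}[section]
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\dist}{dist}
\journal{Preprint}

\begin{document}
\begin{frontmatter}
\title{Solvers, integrators and error floors: a trichotomy for self-composing neural operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A self-composing neural operator applies one backbone $n$ times, and its weights may be retrained at every depth $n$. If the backbone is a contractive solver, the error decays geometrically. We prove a converse for backbones that are linear in the state and depend on the PDE coefficient through ReLU gates, such as the adaptive-convolution multigrid backbone of He, Liu and Xu with this activation. For every solution matrix $S(k)$ that is analytic in the coefficient $k$, exactly one of three things happens. If $S$ is rational, a single contraction converges to it geometrically. If $S(k)=Pe^{H(k)}L$ with $H$ rational, but $S$ is not rational, then every algebraic order is attainable and no fixed architecture converges faster than algebraically. For all other $S$, every architecture has a positive error floor. No bound on the weights and no stability condition is assumed. For the heat and wave equations, a convolutional backbone with $N$ channels and $D$ gated layers has error at least $cn^{-4N^3D}$, at every resolution and for all kernel sizes.
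\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}
Many computations require the solution of one partial differential equation (PDE) for a large number of coefficient fields. Neural operators such as DeepONet~\cite{deeponet}, the Fourier neural operator~\cite{fno} and MgNO~\cite{mgno} learn the map from coefficient to solution once and then evaluate it cheaply. Their depth is commonly interpreted in one of two ways. In equilibrium models a layer is a step of an iterative solver~\cite{deq,marwah}. In neural ordinary differential equations it is a step of a time integrator~\cite{node,avelin}.

He, Liu and Xu~\cite{source} proposed the self-composing form $\mathcal P\circ(\mathcal G\circ)^n\circ\mathcal L$, in which all $n$ blocks share their weights. Their Train-and-Unroll algorithm retrains these weights each time $n$ increases. Their backbone for the Helmholtz equation is a V-cycle made of adaptive convolutions (AdaConv). It is linear in the wave field and the source, and the coefficient enters through multiplicative gates. They prove that a contractive backbone gives geometric error decay up to a bias~\cite[Theorem~3]{source}. They also argue in the opposite direction, reading an observed geometric decay as evidence of a learned contraction~\cite[Section~2.4]{source}.

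Retraining makes this converse delicate. The models at different depths need not be iterates of one map: $(1+k/n)^n$ converges to $e^k$, and it does so without approaching a fixed point of its backbone. Eigenvalues can also merge while the weights diverge, so that large terms cancel. This suggests the following question.

\begin{question}\label{q:main}
Fix a gated architecture and allow arbitrary new weights at every depth. Which solution maps can it approach as $n\to\infty$, and what does the rate of convergence reveal about the map?
\end{question}

The known rates for repeated composition mostly concern the worst case over a function class. Zhang, Lu and Zhao~\cite{zlz} obtain the rate $n^{-1/d}$ for Lipschitz functions of $d$ variables with one repeated ReLU block, and Liang and Chen~\cite{liang} prove that it is sharp. Those blocks are nonlinear in the state. Closest in spirit to our question is the rigidity theorem of Huang and Zhang~\cite{huang}, which follows earlier work of He, Li and Xu~\cite{hlx}. It says that a $C^3$ geometrically weighted sum of iterates of one piecewise linear scalar map is at most quadratic. There the map does not change with the depth. Soltanalian~\cite{solt} proves a first-order lower bound for a fixed target when the residual steps are quantized. In numerical analysis, order barriers of Dahlquist type~\cite{dahlquist,hnw} limit the accuracy of a fixed stable scheme whose step size tends to zero. They do not cover schemes whose coefficients vary arbitrarily with the number of steps.

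Two facts about powers of polynomial matrices are our starting point. Their entries are sums of powers of algebraic functions, a decomposition used in the study of their zeros~\cite{bkw}. These entries also satisfy linear differential equations whose order and degree do not depend on the exponent, as shown by Bostan, Neiger and Yurkevich~\cite[Theorem~3.1]{bny}. We need estimates for such equations that are uniform over all matrices of a given size and degree.

Theorem~\ref{thm:main} answers Question~\ref{q:main} for all analytic targets, in any number of variables. The solver and the integrator turn out to be the only possibilities: every reachable target is the time-one map of a linear differential equation whose generator is rational in the coefficient. Convergence faster than every power of $n$ forces the target itself to be rational. Theorem~\ref{thm:order} bounds the best algebraic order for the exponential from both sides by polynomials in the size of the backbone. As a consequence, weight sharing is compatible with geometric convergence for discretized steady problems, whereas for the heat and wave equations it increases the required depth exponentially.

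Section~\ref{sec:theory} defines the models and proves the trichotomy. Section~\ref{sec:order} estimates the algebraic order. Section~\ref{sec:pde} applies the results to PDEs, and Section~\ref{sec:end} lists what remains open.

\section*{Notation summary}
\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$k\in\cC\subset\R^m$ & Discretized coefficient, ranging over a box\\
$S(k)$ & Target matrix, mapping the source $f$ to the solution $u$\\
$L,\ G,\ P$ & Lift, shared backbone and projection\\
$n$ & Number of compositions\\
$N,\ D$ & State dimension and polynomial degree in $k$\\
$e_n(S,\cA)$ & Best error of the architecture $\cA$ at depth $n$\\
$c,\ C$ & Positive constants independent of $n$ and of the weights\\
\bottomrule
\end{tabular}
\end{center}

\section{Gated self-composing operators and theoretical analysis}\label{sec:theory}

\subsection{Abstract gated operators}
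Let $\cC\subset\R^m$ be a compact box with nonempty interior. A function is \emph{analytic on $\cC$} if it is holomorphic on a complex neighbourhood of $\cC$. The target is a map $(k,f)\mapsto S(k)f$, where $S$ is a complex matrix analytic on $\cC$.

Following the definition of AdaConv in~\cite[Section~4.2]{source}, a \emph{gated layer} is a map
\begin{equation}\label{eq:gate}
x\longmapsto \mathrm{MLP}(W_1k)\odot(W_2x).
\end{equation}
Here $W_1$ is a real matrix, $W_2$ is a complex matrix, and $\mathrm{MLP}$ is a ReLU network with biases and an affine output layer. Complex states can be stored as pairs of real channels. A \emph{gated network} is built from gated layers and linear maps by finitely many sums and compositions, so it is a matrix depending on $k$. An \emph{architecture} $\cA$ fixes the layout and all dimensions of three gated networks $P_\theta,G_\theta,L_\theta$, with weights $\theta$. We study
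\begin{equation}\label{eq:en}
e_n(S,\cA)=\inf_\theta\ \sup_{k\in\cC}\big\|S(k)-P_\theta(k)\,G_\theta(k)^n\,L_\theta(k)\big\|.
\end{equation}
The infimum is taken separately for each $n$. A lower bound on $e_n$ therefore applies to Train-and-Unroll and to every other training method.

The V-cycle update of~\cite[Section~4.2]{source} with ReLU gates has this form, with state $x=(u,f)$. Its untied first block belongs to $L$, and its outer skip connection is an additional part of the state. Restricting the filters to convolutions can only increase \eqref{eq:en}. Additive biases in the state layers do not affect our lower bounds, because they cancel between the inputs $f$ and $-f$.

\subsection{The three convergence regimes}
We call $S$ a \emph{rational flow} if there are constant matrices $P,L$ and a square matrix $H$ of rational functions such that
\begin{equation}\label{eq:flow}
S(k)=P\,e^{H(k)}L
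\end{equation}
away from the poles of $H$. By taking direct sums, a matrix is a rational flow if and only if each entry is one. Every rational function $r$ is a rational flow, with $H=\left(\begin{smallmatrix}0&r\\0&0\end{smallmatrix}\right)$.

\begin{theorem}[Trichotomy]\label{thm:main}
Let $S$ be analytic on $\cC$.
\begin{enumerate}
\item[(i)] Suppose that $S$ is rational. Then $e_n(S,\cA)\le C\rho^n$ for some $\cA$ and some $\rho<1$, and one contractive update with weights independent of $n$ achieves this bound. Unless $S$ is a polynomial, every $\cA$ has $e_n(S,\cA)\ge ce^{-Cn}$.
\item[(ii)] Suppose that $S$ is a rational flow and is not rational. For every $r>0$ there is an $\cA$ with $e_n(S,\cA)\le Cn^{-r}$. For every $\cA$ there is an $r>0$ with $e_n(S,\cA)\ge cn^{-r}$.
\item[(iii)] Suppose that $S$ is not a rational flow. Then $\inf_ne_n(S,\cA)>0$ for every $\cA$.
\end{enumerate}
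\end{theorem}

\begin{corollary}[Converse of geometric decay]\label{cor:converse}
Suppose that, for one architecture and along some sequence of depths, the error tends to zero faster than every power of $n$. Then $S$ is rational, and $S(k)f$ is the fixed point of a gated update that contracts uniformly on $\cC$.
\end{corollary}

\begin{remark}
The corollary follows at once from the theorem. Its conclusion concerns the target. The trained backbone itself need not contract, since replacing $(P,G)$ by $(2^{-n}P,2G)$ leaves the output unchanged. The lower bounds hold for every architecture, including the V-cycle. The upper bounds use architectures adapted to $S$, with unrestricted filters.
\end{remark}

The proof needs six lemmas. The first removes the ReLU gates. A \emph{polynomial model of size $(N,D)$} is a scalar function $F_n=PG^nL$, where $G$ is $N\times N$, $P$ is a row, $L$ is a column, and all entries are complex polynomials in $k$ of degree at most $D$.

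\begin{lemma}\label{lem:boxes}
For every $\cA$ there are $N,D$ and finitely many boxes in $\cC$, with nonempty interiors, that have the following property. For every $\theta$ and $n$, all entries of $P_\theta G_\theta^nL_\theta$ are polynomial models of size $(N,D)$ on at least one of these boxes.
\end{lemma}
\begin{proof}
Once the activation pattern of the earlier neurons is fixed, the input of a neuron is affine in $k$. Hence there are at most $J=J(\cA)$ hyperplanes such that all gates are affine on each component of their complement. Divide $\cC$ into $R^m$ congruent boxes. A hyperplane meets at most $C_mR^{m-1}$ of them. For $R>C_mJ$, some box meets none of the hyperplanes.
\end{proof}

\subsection{Algebraic functions and rational flows}
The \emph{degree} of an algebraic function $a(k)$ is the total degree of an irreducible polynomial $Q$ with $Q(k,a(k))=0$. By resultants and implicit differentiation, sums, products, quotients and partial derivatives of algebraic functions of bounded degree have bounded degree. These bounds do not involve the coefficients of $Q$. The next lemma collects two classical facts.

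\begin{lemma}\label{lem:alg}
\begin{enumerate}
\item[(a)] Let $a\ne0$ be algebraic of degree at most $d$. There is a polynomial $\Delta\neq0$, of degree bounded in terms of $d$, such that all branches of $a$ are holomorphic and nonzero off $\{\Delta=0\}$. If the disc of radius $\delta$ about $k$ in the $i$-th complex coordinate avoids $\{\Delta=0\}$, then every branch satisfies
\[
|\partial_ia(k)/a(k)|\le C d/\delta
\]
with an absolute constant $C$.
\item[(b)] Let $g_\alpha$ be algebraic germs whose pairwise differences are nonconstant. Then the $e^{g_\alpha}$ are linearly independent over the algebraic functions.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\Delta$ be the product of the leading coefficient, the constant coefficient and the discriminant of $Q(k,\cdot)$. On the disc write $a=e^h$. If $a$ is nonconstant there, it takes each value at most $d$ times. So the image of $h$ contains no disc of radius greater than $\pi d$. By Bloch's theorem~\cite[Chapter~XII]{conway}, that image contains a disc of radius $c\delta|\partial_ih(k)|$ with $c$ absolute.

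(b) Take a nontrivial relation $\sum\varphi_\alpha e^{g_\alpha}=0$ with the fewest terms. Divide by its first term and differentiate. By minimality, $(\varphi_2/\varphi_1)e^{g_2-g_1}$ is constant. Thus $dg=da/a$ with $g=g_2-g_1$ and $a=\varphi_1/\varphi_2$. Restrict to a generic line and pass to the compact Riemann surface of $(g,a)$. There $g$ has a pole, so $dg$ has a pole of order at least two. But $da/a$ has only simple poles.
\end{proof}

An \emph{exponential form} of a germ $F$ is a finite sum
\begin{equation}\label{eq:form}
F=\sum_\alpha\varphi_\alpha e^{g_\alpha},\qquad \varphi_\alpha,\ g_\alpha\ \text{algebraic}.
\end{equation}
We always merge terms so that $\varphi_\alpha\ne0$ and the differences of the $g_\alpha$ are nonconstant. These properties, and the nonconstancy of any given $g_\alpha$, survive analytic continuation and restriction to a generic line.

\begin{lemma}\label{lem:flow}
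For a scalar $F$ analytic on $\cC$, the following are equivalent.
\begin{enumerate}
\item[(a)] $F$ is a rational flow.
\item[(b)] $F$ extends to a single-valued holomorphic function off an algebraic hypersurface of $\C^m$, and has an exponential form near some point.
\item[(c)] For every $k^*\in\cC$, $F$ has a representation \eqref{eq:flow} with $H$ regular at $k^*$.
\end{enumerate}
\end{lemma}
\begin{proof}
Clearly (c) implies (a). The function $Pe^HL$ is the sum of the residues of $e^\mu P(\mu-H)^{-1}L$ at the eigenvalues of $H$, so (a) implies (b).

Assume (b) and fix $k^*$. Let $\cE$ be the vector space of scalar functions $Pe^HL$ with $H$ regular at $k^*$. It is closed under multiplication by rational functions $r$ that are regular at $k^*$, because $re^H$ is a block of $\exp\left(\begin{smallmatrix}H&rI\\0&H\end{smallmatrix}\right)$. We show that $F\in\cE$.

\paragraph{Averaging over branches}
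Let $\mathbb E$ be the extension of $\C(k)$ generated by all $\varphi_\alpha$ and $g_\alpha$, and let $d$ be its degree. An irreducible variety stays connected when a proper subvariety is removed. Hence each of the $d$ embeddings $\sigma$ of $\mathbb E$ into germs at a generic point is realized by continuation along a loop avoiding the hypersurface in (b). Since $F$ is single-valued,
\begin{equation}\label{eq:trace}
F=\frac1d\sum_\alpha\sum_\sigma\sigma(\varphi_\alpha)e^{\sigma(g_\alpha)}
=\frac1d\sum_\alpha\operatorname{tr}\big(R_\alpha(\Gamma_\alpha)e^{\Gamma_\alpha}\big).
\end{equation}
Here $\Gamma_\alpha$ is the companion matrix of the monic minimal polynomial of $g_\alpha$ over $\C(k)$. The polynomial $R_\alpha$ has coefficients in $\C(k)$, and $R_\alpha(g_\alpha)$ is the trace of $\varphi_\alpha$ from $\mathbb E$ to $\C(k)(g_\alpha)$.

\paragraph{Regularity of the exponents}
Suppose that an entry of some $\Gamma_\alpha$, say of $\Gamma_1$, is not regular at $k^*$. On a generic complex line passing close enough to $k^*$, this entry has a pole at a point $t_0$ where $F$ is holomorphic. Some branch of $g_1$ on this line is then unbounded at $t_0$. Continue \eqref{eq:form} to that branch.

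Remove the terms with $\alpha\ne1$ one at a time, by applying $\partial_t-y'/y$, where $y$ is the current image of the term to be removed. By Lemma~\ref{lem:alg}(b), each step multiplies the remaining terms by nonzero algebraic functions. We obtain $ae^{g_1}=\sum_lb_lF^{(l)}$ with $a\neq0$ and all $b_l$ algebraic. Thus $e^{g_1}$ is meromorphic in some root of $t-t_0$. This is impossible at a pole of $g_1$. So every $\Gamma_\alpha$ is regular at $k^*$, and \eqref{eq:trace} shows that a nonzero polynomial multiple of $F$ lies in $\cE$.

\paragraph{Removal of the denominator}
Polynomial factors that do not vanish at $k^*$ can be divided out. For the others we use the following claim repeatedly; it is an analogue of Ritt's division theorem for exponential sums~\cite{ritt}. \emph{If $q$ is irreducible, $q(k^*)=0$, $F_1$ is holomorphic near $k^*$ and $\Phi=qF_1\in\cE$, then $F_1\in\cE$.}

Write $\Phi=Pe^HL$, and let $Y\not\ni k^*$ be the pole set of $H$. The function $\Phi$ vanishes on an open part of the irreducible set $\{q=0\}\setminus Y$, and hence on all of it. The set $\{q=0\}\cap Y$ has dimension at most $m-2$ and does not contain $k^*$. So we can choose $v\in\C^m$ such that the line $k^*+\C v$ misses this set and $q(k+sv)$ is monic in $s$, of degree $e=\deg q$.

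Let $\Lambda(k)$ be the matrix of multiplication by $s$ modulo $s\,q(k+sv)$, in the basis $1,s,\dots,s^e$. Substitute the commuting matrices $k_iI+v_i\Lambda(k)$ into the entries of $H$. The resulting block matrix $\widetilde H(k)$ is rational. It is regular at $k^*$, because $k^*+sv\notin Y$ for every eigenvalue $s$ of $\Lambda(k^*)$.

For generic $k$ near $k^*$ the eigenvalues of $\Lambda(k)$ are simple. Each of them is either $0$ or a root of $q(k+sv)$, and so satisfies $\Phi(k+sv)=F_1(k)q(k+sv)$. Therefore
\[
(P\otimes I)\,e^{\widetilde H(k)}(L\otimes I)=F_1(k)\,q(k+\Lambda(k)v).
\]
Apply the right side to the basis vector $1$ and take the coefficient of $s^e$. The result is $F_1(k)$, so $F_1\in\cE$.
\end{proof}

\subsection{Limits of retrained models}
Let $F_n=PG^nL$ be a polynomial model of size $(N,D)$ with $n\ge N$. Let $\mu_j$ be the distinct nonzero eigenvalues of $G$, viewed as algebraic functions of $k$. Then $F_n$ is a sum of \emph{modes},
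\begin{equation}\label{eq:modes}
F_n=\sum_jy_j,\qquad
y_j=\operatorname*{Res}_{\mu=\mu_j}\mu^nP(\mu-G)^{-1}L=a_j\mu_j^n .
\end{equation}
The depth enters $a_j$ only through the constants $\binom nl$ with $l<N$. Thus $a_j$ is algebraic of degree bounded in terms of $m,N,D$. Continuation along a loop permutes the pairs $(\mu_j,y_j)$. Put
\[
w_{ij}=n\,\partial_i\mu_j/\mu_j .
\]

We shall eliminate modes by successive first-order operators. Given distinct indices $j_1,\dots,j_s$ and any directions $i_1,\dots,i_s$, define
\begin{equation}\label{eq:elim}
(\partial_{i_s}-v_s)\cdots(\partial_{i_1}-v_1),\qquad
v_l=\frac{\partial_{i_l}\tilde a_l}{\tilde a_l}+w_{i_lj_l}.
\end{equation}
Here $\tilde a_l\mu_{j_l}^n$ is the image of $y_{j_l}$ under the first $l-1$ factors, and the quotient is read as zero if $\tilde a_l=0$. The operator \eqref{eq:elim} annihilates $y_{j_1},\dots,y_{j_s}$.

We call the nonzero functions among the $\mu_j$, $a_j$, $w_{ij}$ and all possible $\tilde a_l$ the \emph{auxiliary functions} of the model. Their number and their degrees are bounded in terms of $m,N,D$ alone. So Lemma~\ref{lem:alg}(a) applies to all of them with one polynomial $\Delta$ of bounded degree and one constant. This is the source of all uniformity in the weights below.

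\begin{lemma}\label{lem:limit}
Let $F$ be analytic on $\cC$. Suppose that polynomial models $F_n=P_nG_n^nL_n$ of a fixed size converge to $F$ uniformly on a box with nonempty interior in $\cC$, along a sequence $n\to\infty$. Then $F$ is a rational flow.
\end{lemma}
\begin{proof}
We verify Lemma~\ref{lem:flow}(b). We pass to subsequences finitely many times, and we omit the index $n$ from the modes and the auxiliary functions. We may assume that the number of modes is constant.

\paragraph{A common domain}
Normalize the polynomials $\Delta_n$ of the models so that $\Delta_n\to\Delta\ne0$, and put $X=\{\Delta\ne0\}\subset\C^m$. Each compact subset of $X$ avoids $\{\Delta_n=0\}$ for large $n$. Choose a polydisc $U$ with closure in $X$ and with real centre $k^0$, such that $U\cap\R^m$ lies in the given box. Label the branches $\mu_j$ on $U$.

We call a sequence of germs at $k^0$ \emph{bounded along paths} if it has the following property for every chain of polydiscs starting at $k^0$ with closures in $X$: for large $n$ the germs continue along the chain, with a bound independent of $n$. By the theorems of Montel and Vitali, such a sequence has a subsequence that converges along all paths in $X$.

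By Lemma~\ref{lem:alg}(a), $\nabla a/a$ is bounded along paths for every auxiliary function $a$. Hence, along each chain,
\begin{equation}\label{eq:harnack}
c\,|a(k^0)|\le|a|\le C\,|a(k^0)|.
\end{equation}

\paragraph{Slow and fast modes}
We may assume that each $w_{ij}(k^0)$ converges in $\C\cup\{\infty\}$. Call $j$ \emph{fast} if the limit is infinite for some $i$, and \emph{slow} otherwise. For slow $j$, all $w_{ij}$ are bounded along paths by \eqref{eq:harnack}, so $\log(\mu_j/\mu_j(k^0))=O(1/n)$. After passing to a subsequence,
\begin{equation}\label{eq:slow}
n\Big(\frac{\mu_j}{\mu_j(k^0)}-1\Big)\to g_j,\qquad
\Big(\frac{\mu_j}{\mu_j(k^0)}\Big)^n\to e^{g_j},\qquad
w_{ij}\to\partial_ig_j
\end{equation}
along all paths. The function $g_j$ is algebraic: the first sequence has bounded degree, and we may take a limit of its normalized defining polynomials.

Group the slow indices into \emph{clusters} $\alpha$ according to their common limit $g_\alpha$. Since $g_\alpha(k^0)=0$, different clusters have exponents with nonconstant difference. We may assume that the sum of the modes in a cluster is either zero for all $n$ or nonzero for all $n$. We discard clusters of the first kind.

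\paragraph{The limit of one cluster}
Fix a cluster $\alpha=\{j_1,\dots,j_s\}$ and put
\[
\phi_n=\big(\mu_{j_1}/\mu_{j_1}(k^0)\big)^{-n}\sum_{j\in\alpha}y_j .
\]
For each direction $i$, conjugating \eqref{eq:elim} by $\mu_{j_1}^n$ gives
\begin{equation}\label{eq:cluster}
(\partial_i-\hat v_s)\cdots(\partial_i-\hat v_1)\phi_n=0,\qquad
\hat v_l=\frac{\partial_i\tilde a_l}{\tilde a_l}+(w_{ij_l}-w_{ij_1}).
\end{equation}
The $\hat v_l$ are bounded along paths, and so are their derivatives.

Let $\mathbf Y_n$ be the vector of derivatives $\partial^\beta\phi_n$ with $\beta\in\{0,\dots,s-1\}^m$. By \eqref{eq:cluster} and the Leibniz rule, $|\nabla\mathbf Y_n|\le C|\mathbf Y_n|$ along each chain. Gronwall's inequality shows that $\kappa_{\alpha,n}=|\mathbf Y_n(k^0)|$ is positive and that $\phi_n/\kappa_{\alpha,n}$ is bounded along paths. A subsequence converges to a germ $\varphi_\alpha$, which is nonzero by the normalization. Thus, along all paths,
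\begin{equation}\label{eq:clusterlimit}
\sum_{j\in\alpha}y_j=\kappa_{\alpha,n}\big(\varphi_\alpha e^{g_\alpha}+o(1)\big).
\end{equation}

\paragraph{The amplitude is algebraic}
Each $\phi_n$ is a rational function of $k$ and the $\mu_j$, so it has at most $N!$ branches. Among any $N!+1$ loops, two therefore give the same continuation of $\phi_n$ for infinitely many $n$. Hence $\varphi_\alpha$ has at most $N!$ branches on $X$.

Take a complex line through a point of $U$ in a coordinate direction, with coordinate $t$. Let $Z$ be a nonempty finite set containing the zeros of $\Delta$ on this line, and put $\delta(t)=\dist(t,Z)$. In \eqref{eq:cluster} the difference $w_{ij_l}-w_{ij_1}$ tends to zero by \eqref{eq:slow}. By Lemma~\ref{lem:alg}(a), we then have $|\hat v_l|\le C/\delta(t)$ on the disc of radius $\delta(t)/2$ about $t$, for large $n$ and with $C$ independent of $t$. Expand \eqref{eq:cluster}, use Cauchy's estimates, and let $n\to\infty$. Every branch $\varphi$ of $\varphi_\alpha$ satisfies
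\[
|\varphi^{(s)}(t)|\le C\sum_{l<s}\delta(t)^{l-s}|\varphi^{(l)}(t)|.
\]
Near $t_0\in Z$, the vector $\mathbf u=((t-t_0)^l\varphi^{(l)})_{l<s}$ thus obeys $|\mathbf u'|\le C|\mathbf u|/|t-t_0|$. Integration along rays gives $|\varphi|\le C|t-t_0|^{-C}$. In the same way, $|\varphi|\le C|t|^C$ near infinity.

It follows that the elementary symmetric functions of the branches are rational on every such line. We now use the theorem of Hurwitz that a function holomorphic on a polydisc and rational in each variable separately is rational~\cite[Chapter~IX]{bm}. The symmetric functions are rational, so $\varphi_\alpha$ is algebraic.

\paragraph{Elimination of the fast modes}
For each fast $j$ choose a direction $i$ with $w_{ij}(k^0)\to\infty$, and form the operator \eqref{eq:elim} for all fast indices. Put $\lambda_l=|w_{i_lj_l}(k^0)|$, so that $\lambda_l\to\infty$. By \eqref{eq:harnack}, $c\lambda_l\le|v_l|\le C\lambda_l$ on $U$. Every derivative of $v_l$ is $O(\lambda_l)$ on compact subsets of $U$.

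Divide the operator by $\prod_l(-v_l)$ and call the result $\mathcal Q_n$. In the expansion of \eqref{eq:elim}, every term other than $\prod_l(-v_l)$ omits at least one $v_l$. So $\mathcal Q_n-1$ has bounded order, and its coefficients tend to zero locally uniformly on $U$ with all derivatives. Consequently $\mathcal Q_nF_n\to F$ as distributions on $U\cap\R^m$. On the other hand, $\mathcal Q_n$ annihilates the fast modes, and \eqref{eq:clusterlimit} gives
\[
\mathcal Q_nF_n=\sum_\alpha\kappa_{\alpha,n}\big(\varphi_\alpha e^{g_\alpha}+o(1)\big).
\]
The functions $\varphi_\alpha e^{g_\alpha}$ are linearly independent by Lemma~\ref{lem:alg}(b). Testing against a dual family of test functions shows that each $\kappa_{\alpha,n}$ has a finite limit $\kappa_\alpha$. Hence $F=\sum_\alpha\kappa_\alpha\varphi_\alpha e^{g_\alpha}$ near $k^0$. By \eqref{eq:clusterlimit}, the sum of the slow modes converges to the continuation of $F$ along every path in $X$.

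\paragraph{Single-valuedness}
Fix a loop in $X$ based at $k^0$. For slow $j$, the continuation of each $w_{ij}$ around the loop stays bounded. So for large $n$ the loop permutes the slow modes among themselves and fixes their sum. In the limit it fixes $F$. Thus $F$ is single-valued on $X$.
\end{proof}

\subsection{An algebraic barrier}
In this subsection there is one variable $t$, and $I$ is a compact interval of positive length. We write $\|\cdot\|_I$ for the maximum norm on $I$. For fixed $N,D\ge1$ put
\[
E_n(F)=\inf\big\{\|F-F_n\|_I:\ F_n=PG^nL\text{ of size }(N,D)\big\}.
\]
The idea is that a mode has logarithmic derivative $O(n/|t|)$ at most points, so it cannot imitate $e^t$ once $|t|$ is much larger than $n$. A differential equation of bounded degree carries this discrepancy back to $I$, and loses only a power of $n$ in doing so. The following lemma is a quantitative form of~\cite[Theorem~3.1]{bny}.

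\begin{lemma}\label{lem:ode}
Let $F_n\ne0$ be a polynomial model of size $(N,D)$ with $n\ge N$, and suppose that $G$ has $N$ distinct nonzero eigenvalues as algebraic functions. Put $M=(2N^3+N)D$. Then $F_n$ is annihilated by an operator $\cD=\sum_{i=0}^\nu b_i(t)\partial_t^i$ with $1\le\nu\le N$, $b_\nu\ne0$ and polynomial coefficients of degree at most $M$. Moreover, there is a nonempty set $Z\subset\C$ of at most $C$ points such that
\begin{equation}\label{eq:tame}
|b_i(t)|\le\Big(\frac{Cn}{\dist(t,Z)}\Big)^{\nu-i}|b_\nu(t)|\qquad(t\notin Z).
\end{equation}
The constant $C$ depends only on $N$ and $D$.
\end{lemma}
\begin{proof}
Let $\chi(\mu,t)=\det(\mu-G(t))$. Give $t$ weight $1$ and $\mu$ weight $D$, so that $\chi$ has weighted degree $ND$. By \eqref{eq:modes}, $y_j=R_0\mu^n/\chi_\mu$ at $\mu=\mu_j$, where $R_0=P\operatorname{adj}(\mu-G)L$ has weighted degree at most $(N+1)D$.

Along $\chi=0$, differentiation in $t$ is $\chi_\mu^{-1}\vartheta$, where $\vartheta=\chi_\mu\partial_t-\chi_t\partial_\mu$. By induction, $y_j^{(i)}=R_i\mu^{n-i}\chi_\mu^{-2i-1}$ at $\mu=\mu_j$, with
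\[
R_{i+1}=\mu\chi_\mu\,\vartheta R_i+(n-i)R_i\chi_\mu\,\vartheta\mu-(2i+1)R_i\,\mu\,\vartheta\chi_\mu .
\]
Each step raises the weighted degree by at most $(2N-1)D$. For $0\le i\le N$, reduce $R_i(\mu\chi_\mu^2)^{N-i}$ modulo $\chi$. This does not increase the weighted degree, and it gives
\[
y_j^{(i)}=\frac{\mu_j^{n-N}}{\chi_\mu(\mu_j,t)^{2N+1}}\sum_{l<N}T_{il}(t)\mu_j^l,\qquad \deg T_{il}\le(2N^2+1)D.
\]

Let $\nu$ be the dimension of the complex span $V$ of the modes. The Vandermonde matrix $(\mu_j^l)$ is invertible. By the Wronskian criterion, the rows $0,\dots,\nu-1$ of $(T_{il})$ are independent over $\C(t)$, and the rows $0,\dots,\nu$ are dependent. Cramer's rule gives a relation whose coefficients $b_i$ are signed $\nu\times\nu$ minors. They have degree at most $M$, and $\cD$ annihilates $V$.

There is only one monic operator of order $\nu$ with kernel $V$. Hence $\cD/b_\nu$ is the operator \eqref{eq:elim} for a basis of $V$ chosen among the modes. Let $Z$ consist of $0$ and the zeros of $\Delta$. Lemma~\ref{lem:alg}(a) and Cauchy's estimates give $|v_l^{(p)}|\le Cn\dist(t,Z)^{-p-1}$ for $p\le N$. Expanding the product proves \eqref{eq:tame}.
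\end{proof}

\begin{lemma}\label{lem:barrier}
Let $F$ have an exponential form \eqref{eq:form} in which all $\varphi_\alpha$ and $g_\alpha$ are holomorphic near $I$ and $g_1$ is nonconstant. Then $E_n(F)\ge cn^{-r}$ for some $r$. If the $\varphi_\alpha$ are constant and the $g_\alpha$ are linear, one can take $r=4N^3D$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:alg}(b), $F$ is not a polynomial, so each $E_n(F)$ is positive and we may take $n$ large. The models covered by Lemma~\ref{lem:ode} are dense at each depth, so it suffices to bound $\epsilon=\|F-F_n\|_I$ for them. Write $\|b\|=\max_{|t|\le1}|b(t)|$, and normalize $\cD$ by $\max_i\|b_i\|=1$.

\paragraph{An upper bound on the residual}
Let $I'$ be the middle half of $I$. Since $F$ is analytic, there are polynomials $p_n$ of degree at most $n$ with $|F-p_n|\le Ce^{-cn}$ on a complex neighbourhood of $I$. The polynomial $p_n-F_n$ has degree $O(n)$. By Bernstein's inequality, its $i$-th derivative is at most $Cn^i(\epsilon+e^{-cn})$ on $I'$. As $\cD F_n=0$, we obtain $\|\cD F\|_{I'}\le Cn^N(\epsilon+e^{-cn})$.

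Define algebraic functions
\[
W_i=\frac{(\varphi_1e^{g_1})^{(i)}}{\varphi_1e^{g_1}},\qquad \beta=\sum_ib_iW_i .
\]
The function $\beta$ lies in a fixed finite-dimensional space, on which we fix a norm $\|\cdot\|_*$. Both $\beta$ and $\cD F$ depend linearly on $\cD$, which lies in the finite-dimensional space of operators of order at most $N$ and degree at most $M$. By Lemma~\ref{lem:alg}(b), $\cD F=0$ implies $\beta=0$. Therefore
\begin{equation}\label{eq:resid}
\|\beta\|_*\le C\|\cD F\|_{I'}\le Cn^N(\epsilon+e^{-cn}).
\end{equation}

\paragraph{A lower bound near a pole of the exponent}
On the compact Riemann surface of $(\varphi_1,g_1)$, the function $g_1$ has a pole over some $t_0\in\C\cup\{\infty\}$. Put $z=t-t_0$ if $t_0$ is finite, and $z=t$ otherwise. Puiseux expansions at this pole give
\[
zg_1'=\gamma z^\eta(1+o(1)),\qquad W_i=(g_1')^i(1+o(1)).
\]
Here $\gamma\ne0$, and $\eta$ is a nonzero rational number such that $|z|^\eta\to\infty$ at the pole. The second formula follows from $W_{i+1}=W_i'+W_1W_i$, since nonzero Puiseux series have logarithmic derivative $O(1/z)$.

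Let $K$ be a large constant, and define $\delta$ by $|\gamma|\delta^\eta=Kn$. The set $Z$ has boundedly many points. So there is a disc $\Omega$ of radius $c_0\delta$, centred on $|z|=\delta$, at distance at least $c_0\delta$ from $Z$, where $c_0\le1/4$ depends only on $N,D$. On $\Omega$ we have $|g_1'|\ge cKn/\delta$, with $c$ independent of $K$. By \eqref{eq:tame},
\[
|b_iW_i|\le2(C/K)^{\nu-i}|b_\nu W_\nu|\quad\text{on }\Omega .
\]
Fix $K$ so large that the terms with $i<\nu$ sum to at most $\frac12|b_\nu W_\nu|$. Then
\begin{equation}\label{eq:dominant}
|\beta|\ge\tfrac12\max_i|b_iW_i|\quad\text{on }\Omega .
\end{equation}

The radius $\delta$ is a constant times a fixed power of $n$. This has three consequences on $\Omega$. The $|W_i|$ are bounded below by a fixed power of $n$. The ratio $\|b\|/\sup_\Omega|b|$ is at most a fixed power of $n$ for nonzero polynomials of degree at most $M$. Finally, $\sup_\Omega|\beta|$ is at most a fixed power of $n$ times $\|\beta\|_*$. Thus \eqref{eq:dominant} gives $\|\beta\|_*\ge cn^{-r'}$ for some $r'$, and \eqref{eq:resid} proves the first claim.

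\paragraph{The explicit exponent}
If $\varphi_1$ is constant and $g_1=\omega t$, then $W_i=\omega^i$, $t_0=\infty$ and $\delta=Kn/|\omega|$. The unit disc lies in a bounded dilate of $\Omega$, so $\|b_i\|\le C\sup_\Omega|b_i|$. The function $\beta$ is a polynomial of degree at most $M$, so $\sup_\Omega|\beta|\le Cn^M\|\beta\|_*$. Hence we can take $r'=M$. It remains to note that $M+N\le4N^3D$.
\end{proof}

\subsection{Proof of the trichotomy}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
For each lower bound we fix $\cA$ and use the boxes of Lemma~\ref{lem:boxes}. There are finitely many of them, so it suffices to bound the error of polynomial models on each box.

\paragraph{Rational targets}
The reduced denominator of a rational function does not vanish at a point where the function is holomorphic. After multiplying a common denominator by its conjugate and rescaling, we can write $S=B/q$. Here $B$ is a polynomial matrix and $q$ is a real polynomial with $0<q\le1$ on $\cC$. Polynomial matrices are gated networks, since the gate in \eqref{eq:gate} can be any coordinate $k_i$. The update
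\[
u\longmapsto(1-q(k))\,u+B(k)f
\]
contracts uniformly. Started from $0$, it gives $(1-(1-q)^n)Sf$ after $n$ steps.

Suppose that some entry of $S$ is not a polynomial. On a generic segment $I$ in a given box, that entry is a quotient $p_1/q_1$ with $q_1(t_0)=0\ne p_1(t_0)$ for some $t_0\in\C$. The polynomial $p_1-q_1F_n$ has degree $O(n)$ and takes the value $p_1(t_0)$ at $t_0$. Bernstein's bound on the growth of a polynomial away from an interval gives $\|p_1-q_1F_n\|_I\ge ce^{-Cn}$. This proves (i).

\paragraph{The lower bound for flows}
Let $F$ be an entry of $S$ that is not rational. By Lemma~\ref{lem:flow}, it has an exponential form near a generic point of each box. Some exponent is nonconstant, since a single-valued algebraic function is rational. Restrict to a short generic real segment and apply Lemma~\ref{lem:barrier}.

\paragraph{The upper bound for flows}
Let $k^*\in\cC$. By Lemma~\ref{lem:flow}(c), $S=Pe^HL$ on a compact neighbourhood of $k^*$ in $\cC$, with $H=B/q$ and $0<q\le1$ there. All estimates below are uniform on this neighbourhood. Consider the polynomial update
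\[
G_h(x,y)=\big(x+hy,\ (1-q)y+Bx\big),
\]
in which $y$ is a running approximation of $Hx$. The matrix $G_0$ has the semisimple eigenvalues $1$ and $1-q$. Its spectral projector for the eigenvalue $1$ is $\Pi_0(x,y)=(x,Hx)$.

For small complex $h$, let $\Pi_h$ be the Riesz projector of $G_h$ for the eigenvalues near $1$. It is holomorphic in $h$, and $G_h^n(I-\Pi_h)=O(\rho^n)$ for some $\rho<1$. The matrix $K_h=h^{-1}(G_h-I)\Pi_h$ is also holomorphic, and $K_0=\Pi_0(\partial_hG_h)\Pi_0$ maps $(x,Hx)$ to $(Hx,H^2x)$. Put
\[
\Psi(h)=\exp\big(h^{-1}\log(I+hK_h)\big)\Pi_h .
\]
Then $\Psi$ is bounded and holomorphic near $0$, and
\[
G_{1/n}^{\,n}=\Psi(1/n)+O(\rho^n),\qquad \Psi(0)(x,0)=(e^Hx,\ He^Hx).
\]

We now apply Richardson extrapolation~\cite{hnw}. For an integer $r$, choose $\gamma_1,\dots,\gamma_r$ with $\sum_j\gamma_j=1$ and $\sum_j\gamma_jj^{-l}=0$ for $1\le l<r$. Take the backbone $\bigoplus_{j=1}^r(G_{1/(jn)})^j$, whose size and degree do not depend on $n$. Start each block from $(Lf,0)$. After $n$ compositions, sum the $x$-components with the weights $\gamma_j$ and apply $P$. The error is $O(n^{-r})$.

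Finally, take a partition of unity on $\cC$ by tensor products of hat functions, so fine that each support lies in one of these neighbourhoods. Each such function is a product of ReLU gates. Run the local models in parallel, and multiply their outputs by these functions before summing. This proves (ii). If a projection independent of $k$ is wanted, as in~\cite{source}, the backbone can write this sum into additional channels.

\paragraph{All other targets}
Suppose that $\inf_ne_n(S,\cA)=0$. Then on one box the entries of $S$ are uniform limits of polynomial models of a fixed size. If their depths are bounded, $S$ is a polynomial. Otherwise Lemma~\ref{lem:limit} applies to each entry. In both cases $S$ is a rational flow, which proves (iii).
\end{proof}

\section{Algebraic accuracy scaling for exponential targets}\label{sec:order}
In case (ii) the attainable order depends on the size of the backbone. For the exponential this dependence is polynomial.

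\begin{theorem}\label{thm:order}
Fix $N,D\ge1$ and an interval $I$. Every nonconstant exponential sum $F(t)=\sum_\alpha\gamma_\alpha e^{\omega_\alpha t}$ satisfies $E_n(F)\ge cn^{-4N^3D}$. For $\omega\in\C\setminus\{0\}$,
\[
c\,n^{-4N^3D}\le E_n(e^{\omega t})\le C\,n^{-N^2D/18}.
\]
The upper bound is achieved with constant $P$ and $L$.
\end{theorem}

\begin{remark}
The backbone has $N^2(D+1)$ coefficients. The upper bound thus achieves an order proportional to the number of weights.
\end{remark}

\begin{proof}
The lower bounds are contained in Lemma~\ref{lem:barrier}. For the upper bound put $z=\omega t/n$. If $N=1$, take for $G$ the Taylor polynomial of $e^z$ of degree $D$; the error is $O(n^{-D})$. For $N\ge2$ put
\[
a=\Big\lfloor\frac{N-2}3\Big\rfloor,\qquad p=\frac{(a+1)(a+2)}2\,D\ge\frac{(N-1)(N+2)}{18}\,D\ge\frac{N^2D}{18}.
\]
We use an explicit multistep multiderivative formula of Adams type~\cite{hnw}, and we correct its starting error in the output.

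\paragraph{A scheme of order $p$}
The functions $\sum_{s=0}^aq_s(z)e^{-sz}$ with $\deg q_s<(s+1)D$ form the solution space of a constant-coefficient differential equation of order $p$. So their first $p$ Taylor coefficients can be prescribed freely. Choose the $q_s$ so that this sum is $(e^z-1)/z+O(z^p)$, and consider
\[
x_{i+1}=x_i+z\sum_{s=0}^aq_s(z)x_{i-s},\qquad x_0=1,\quad x_i=0\ \ (i<0).
\]
At $z=0$ the characteristic polynomial is $\mu^a(\mu-1)$. By the implicit function theorem, its root near $1$ is $\mu(z)=e^z+O(z^{p+1})$. The other roots are small. Hence $x_i=A(z)\mu(z)^i+O(2^{-i})$ uniformly for small $z$, with $A$ holomorphic and $A(0)=1$.

Choose polynomials $r_s$ with the same degree bounds and with $\sum_sr_s(z)e^{-sz}=e^z/A(z)+O(z^p)$. The output $o_{i+1}=\sum_sr_s(z)x_{i-s}$ then satisfies
\[
o_n=\mu(z)^n\big(1+O(z^p)\big)+O(2^{-n})=e^{\omega t}+O(n^{-p}).
\]

\paragraph{Realization with entries of degree $D$}
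Store $X_i^{(l)}=z^{lD}x_{i-l}$ for $0\le l\le a$. For $l\ge1$ the update is $X_{i+1}^{(l)}=z^DX_i^{(l-1)}$. If $0\le e\le(s+1)D$, there is an $l\le s$ with $0\le e-lD\le D$, and
\[
z^ex_{i-s}=z^{e-lD}X^{(l)}_{i-(s-l)} .
\]
So each of $x_{i+1}$ and $o_{i+1}$ has the form $\sum_{j=0}^a\ell_j(X_{i-j})$, where the linear forms $\ell_j$ have coefficients of degree at most $D$.

Such a sum equals $\ell_0(X_i)+U_i^{(1)}$, where $a$ further channels start at zero and follow
\[
U_{i+1}^{(j)}=\ell_j(X_i)+U_i^{(j+1)}\quad(1\le j\le a),\qquad U^{(a+1)}=0 .
\]
Including one channel for the output, the state has dimension $(a+1)+2a+1\le N$.
\end{proof}

\paragraph{Discussion of the hypotheses}
The barrier depends on three features of the architecture, and it fails if any one of them is dropped. Without weight sharing, Horner's rule evaluates the Taylor polynomial of $e^t$ with two channels and error $O(C^n/n!)$. Without linearity in the state, the backbone $x\mapsto x^2$ and the lift $1+2^{-n}t$ give error $O(2^{-n})$; this is scaling and squaring~\cite{higham}. With an exponential activation, the gate $e^{t/n}$ is exact. In particular, Theorem~\ref{thm:main} does not conflict with the universal approximation results in~\cite{source,zlz}, where the activation acts on the state.

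\section{An application to steady and time-dependent PDEs}\label{sec:pde}

\subsection{Darcy and Helmholtz problems on a grid}
The stiffness matrix $A(k)$ of a standard discretization is linear in the Darcy coefficient and quadratic in the Helmholtz wavenumber. If it is invertible on $\cC$, then $S=A^{-1}$ is rational and case (i) applies. Definiteness plays no role in this classification, although the architecture and the factor $\rho$ may depend on the grid and the frequency. The discrete Darcy and Helmholtz problems thus belong to the only class for which gated self-composition can converge geometrically.

\subsection{Heat and wave equations}
After discretization in space, the time-one map of the heat or wave equation has the form $Pe^{H(k)}L$ with $H$ polynomial. Along constant coefficients its entries are exponential sums, not all constant, so case (ii) applies. A fixed architecture then needs depth at least $c\epsilon^{-1/r}$ to reach error $\epsilon$. With untied blocks of fixed size, Horner's rule needs depth $O(\log(1/\epsilon)/\log\log(1/\epsilon))$.

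For convolutional backbones, the lower bound does not deteriorate under grid refinement. Work on the torus $(\R/2\pi\mathbb Z)^d$, or on any uniform periodic grid in it. Let all filters be convolutions of arbitrary support, including Fourier multipliers, and let the MLPs act pointwise. Fix the layout and the sizes of the MLPs. Suppose that the state has $N$ channels, and that each of $P,G,L$ has at most $D$ gated layers in series.

\begin{corollary}[Resolution-independent barrier]\label{cor:heat}
Let $f=e^{\ii x_1}$. Let $u_k$ be the exact solution at time $\tau=1$ of $\partial_\tau u=\nabla\cdot(k\nabla u)$ with $u(0)=f$, or of $\partial_\tau^2u=k^2\Delta u$ with $u(0)=f$ and $\partial_\tau u(0)=0$. Let $I\subset(0,\infty)$ be a compact interval of positive length. Then
\[
\sup_{k\equiv t\in I}\big\|u_k-P(k)G(k)^nL(k)f\big\|_{L^2}\ge c\,n^{-4N^3D}\|f\|_{L^2},
\]
where $c$ is independent of $n$, the weights, the kernel supports and the grid.
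\end{corollary}
\begin{proof}
For $k\equiv t$, each gate is constant in space and piecewise affine in $t$. The number of pieces is bounded independently of the grid. As in Lemma~\ref{lem:boxes}, all gates are affine on one of finitely many fixed subintervals of $I$. Convolutions and spatially constant gates map vector multiples of $f$ to vector multiples of $f$. On that subinterval the output is therefore $F_n(t)f$, with $F_n$ a polynomial model of size $(N,D)$. The exact solutions are $e^{-t}f$ and $(\cos t)f$, and Theorem~\ref{thm:order} applies.
\end{proof}

The same proof covers a periodic V-cycle with $J$ stride-two coarsenings, with $2^{dJ}N$ in place of $N$. The invariant space then consists of the products of $f$ with grid functions that have period $2^J$ cells, and one pairs the output with $f$.

\subsection{Targets with an error floor}
By Lemma~\ref{lem:flow}(c), the restriction of a rational flow to a segment in $\cC$ continues to a single-valued function with finitely many singularities. Two natural targets fail this test.

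\paragraph{Fractional diffusion}
Let $S(k)=A(k)^{-s}$, where $A(k)$ is the Darcy matrix, $0<s<1$ and $\cC=[k_{\min},k_{\max}]^m$ with $k_{\min}>0$. For $k\equiv t$ we have $S=t^{-s}A(1)^{-s}$, which has a branch point. Every architecture therefore has an error floor.

\paragraph{The undiscretized Helmholtz equation}
Consider $-u''-t^2u=1$ on $(0,1)$, with the impedance condition $\partial_nu=\ii k_0u$ and a fixed $k_0>0$. Its solution satisfies
\[
u(1/2)=\frac1{t^2}\Big(\frac{\ii k_0}{t\sin(t/2)+\ii k_0\cos(t/2)}-1\Big).
\]
This function is analytic for $t>0$. By Rouch\'e's theorem it has a pole near $2\pi j$ for every large integer $j$. These poles are the resonances of the slab. As there are infinitely many, no finite-dimensional architecture converges to the exact solution on an interval of wavenumbers, whatever its depth and training.

\section{Conclusions and future work}\label{sec:end}
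For gated self-composing operators with analytic targets, the dependence of the error on depth is governed by the way the solution depends on the coefficient. Rational dependence permits geometric convergence. Any other rational flow permits algebraic convergence of every order and nothing faster. All remaining targets leave an error floor. These alternatives persist when the weights are retrained without constraint at each depth.

The results are asymptotic and concern approximation power, so they do not identify the mechanism behind an error curve measured at a few depths. We have not determined the exact order in Theorem~\ref{thm:order}, where the two exponents differ by a factor of order $N$. Two further questions are how the floor in case (iii) decreases with the size of the backbone, and what replaces the class of rational flows when the gates use a smooth activation.

\end{document}
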